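# Regular Games are Safe Exactly When They are Weakly-Typed

Claude

*Autonomous unpublished manuscript*

## Abstract

A game is *safe* if no player's gradient step increases another player's loss to first order. Balduzzi (2017) proved that strong-typing, a factorization of the losses through orthogonal latent factors, is sufficient for safety. We weaken the hypothesis of that theorem and prove a converse. *Weakly-typed* games, whose factors may be oblique or complex-valued, are safe. Conversely, every safe block game with regular polynomial losses of degree at least three is weakly-typed, and its losses are affine functions of shared factors. For multilinear games we show that safety forces separate full-rank tensor-SVDs to be simultaneous, and we determine exactly the dimensions in which strong-typing is generically necessary. The exceptions are governed by Hurwitz–Radon numbers. Without a nondegeneracy assumption, deciding safety is coNP-hard.

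## 1. Introduction

*"Good fences make good neighbours"*

Learning systems often contain several agents that follow the gradients of different losses. When can they do so without undoing each other's progress? Balduzzi (2017) formalized the question as *safety*. His main theorem states that *strongly-typed* games are safe. In these games the losses are built from common factors that live on orthogonal subspaces, and the players agree on the direction in which each factor should move.

That theorem gives only a sufficient condition. It leaves open how far the condition can be relaxed, and whether safe agents need to share any latent structure at all.

**Weakly-typed games.** Our first contribution is a weaker hypothesis. The latent subspaces need not be orthogonal, and the factors may be holomorphic functions that different players weight with different phases. Theorem 1(a) shows that such games are safe. Proposition 1 gives the exact tradeoff between the obliqueness of the factors and the disagreement between the players.

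**Safety forces types.** Our main contribution is the converse, theorem 1(b): for regular polynomial losses there is no other way to be safe. Regularity is a condition on each loss separately and assumes no relationship between them. The shared subspaces, the factors and the weights are all deduced from the safety inequality.

**Implications.** For generic polynomial losses with an interior equilibrium, safety is equivalent to strong-typing, and holds only if the losses agree up to scale and shift (section 4). Section 5 proves converses for multilinear games. It also shows that, with three or more players, safety survives all small perturbations only in the dimensions of the real division algebras. Section 6 shows that no efficiently checkable type system captures all safe games unless NP = coNP.

**Scope and related work.** The sufficient condition applies to arbitrary differentiable losses. The converses concern polynomial losses, and the multilinear ones concern unconstrained actions rather than simplices.

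We know of no earlier converse to Balduzzi's theorem. Later work on differentiable games (Balduzzi et al., 2018; Letcher et al., 2019), conflicting gradients (Yu et al., 2020) and aligned objectives (Efroni et al., 2025) focuses on dynamics and algorithms. The closest rigidity results concern better-response equivalence (Morris & Ui, 2004), strictly competitive games (Adler et al., 2009) and ordinal potentials (Ewerhart, 2020). They too turn sign conditions into algebraic constraints. However, they constrain every deviation of a player, whereas safety constrains one direction at each point.

Steps 2 and 3 of the main proof adapt Harrison's (1975) *center* of a form. See Huang et al. (2020) for its semisimplicity and generic triviality, and Fang et al. (2025) and Huang et al. (2026) for extensions. The related problem of recovering a form from the span of its derivatives is treated by Carlson & Griffiths (1980), Wang (2015) and Hu (2026). What we add is that safety places every loss in the orbit of a single center.

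Hurwitz–Radon numbers and real sections of Segre varieties have been used in a similar way to study typical tensor ranks (Miyazaki et al., 2011; Breiding et al., 2024).

**Terminology.** A property is *generic* if it holds outside a proper algebraic subset. A *simple zero* of a map $u:\mathbb R^D\to\mathbb R^r$ is a real zero at which the Jacobian has rank $r$.

## 2. Safety

### 2.1. Safe games and strong-typing

We recall the setting of Balduzzi (2017). A **game** consists of a $D$-dimensional Euclidean space $V$, a feasible set $\mathcal H\subset V$, differentiable losses $\ell_1,\dots,\ell_N$ and orthogonal projections $\pi_1,\dots,\pi_N$. Player $m$ controls $V_m=\pi_mV$, of dimension $D_m\ge1$. Write $\nabla_m=\pi_m\nabla$. In a **block game**, $V$ is the orthogonal direct sum of the $V_m$.

**Definition 1.** *A game is **safe** if $\langle\nabla_m\ell_m,\nabla_m\ell_n\rangle\ge0$ on $\mathcal H$ for all $m,n$.*

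**Definition 2.** *A game is **strongly-typed** if there is an orthogonal decomposition $V=\bigoplus_lW_l$, whose projections $\tau_l$ commute with every $\pi_m$, and there are differentiable real functions $f_l,g_n$ with*
$$\ell_n(w)=g_n\big(f_1(\tau_1w),\dots,f_L(\tau_Lw)\big)\tag{1}$$
*and $\frac{\partial g_m}{\partial f_l}\frac{\partial g_n}{\partial f_l}\ge0$ for all $l,m,n$.*

The next lemma lets us show that a game is not strongly-typed.

**Lemma 1.** *Suppose a game with $\mathcal H=V$ is strongly-typed, $\nabla_1\ell_1$ maps onto $V_1$, and $\nabla_1\ell_2=M\nabla_1\ell_1$ for a constant operator $M$ on $V_1$. Then $M$ is symmetric.*

*Proof.* Since the projections commute, $V_1$ has an orthonormal basis in which each vector $e$ lies in some $W_l$. For such a vector,
$$\partial_e\ell_1\,\partial_e\ell_2=\frac{\partial g_1}{\partial f_l}\frac{\partial g_2}{\partial f_l}(\partial_ef_l)^2\ge0.$$
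Hence $\langle e,v\rangle\langle M^\top e,v\rangle\ge0$ for all $v\in V_1$, which forces $M^\top e\in\mathbb Re$. So $M^\top$ is diagonal in an orthonormal basis. □

### 2.2. Stationary points are shared

Safety is an inequality, but it implies equations.

**Lemma 2.** *In a safe game with $C^2$ losses, let $w$ be a simple zero of $\nabla_m\ell_m$ in the interior of $\mathcal H$. Then $\nabla_m\ell_n(w)=0$ for all $n$.*

*Proof.* Put $b=\nabla_m\ell_n(w)$. Choose a direction $h$ along which $\nabla_m\ell_m$ has derivative $-b$ at $w$. Safety at $w+th$ reads $-t\|b\|^2+o(t)\ge0$, so $b=0$. □

For polynomials, a standard fact extends these equations to complex points.

**Lemma 3.** *Let $w$ be a simple zero of a real polynomial map to $\mathbb R^r$. Then $w$ lies on exactly one irreducible component of the complex zero set. That component has codimension $r$, and the simple zeros in any neighbourhood of $w$ are Zariski dense in it.*

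*Proof.* By the implicit function theorem, the complex zero set near $w$ is the graph of a convergent power series with real coefficients in $D-r$ variables. A polynomial that vanishes at the real points of the graph vanishes on the whole graph, and hence on the component containing it. □

## 3. Weakly-Typed Games

We begin with two safe games that are not strongly-typed. Both are unconstrained two-player block games built from
$$\phi(s,t)=\tfrac14s^4+\tfrac14t^4-st .$$

### 3.1. Warmup: When are oblique factors safe?

The players control $x,y\in\mathbb R^2$. Fix $\kappa>1$ and unit vectors $u_1,u_2$ at angle $\theta\in(0,\pi/2)$. Set
$$z_l=\phi(\langle u_l,x\rangle,y_l),\qquad \ell_1=z_1+z_2,\qquad\ell_2=\kappa z_1+z_2 .$$
Player 2 does no harm, since the two losses have partial derivatives of equal sign in each $y_l$. For player 1 we have $\nabla_1\ell_1=au_1+bu_2$ and $\nabla_1\ell_2=\kappa au_1+bu_2$, where $(a,b)$ ranges over $\mathbb R^2$. The game is therefore safe iff $(1+\kappa)\cos\theta\le2\sqrt\kappa$.

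The map $u_1\mapsto\kappa u_1$, $u_2\mapsto u_2$ is not symmetric, so by lemma 1 the game is not strongly-typed.

### 3.2. Warmup: When are complex factors safe?

The players control $x,y\in\mathbb C=\mathbb R^2$. For $\alpha\in(0,\pi)$ set
$$\ell_1=\operatorname{Re}\phi(x,y),\qquad\ell_2=\operatorname{Re}\big(e^{i\alpha}\phi(x,y)\big).$$
Then $\nabla_m\ell_2=e^{-i\alpha}\nabla_m\ell_1$ for $m=1,2$, so the game is safe iff $\alpha\le\pi/2$. This rotation is not symmetric, so again the game is not strongly-typed.

### 3.3. Weak-typing characterizes safety

The two mechanisms combine as follows.

**Definition 3.** *A **weak type** is a direct sum $V=\bigoplus_lW_l$, not necessarily orthogonal, in which $W_l$ is a vector space over $\mathbb K_l\in\{\mathbb R,\mathbb C\}$ and every $\pi_m$ restricts to a $\mathbb K_l$-linear map of $W_l$. We write $\tau_l$ for the projections of the direct sum.*

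Suppose that (1) holds for a weak type, where each $f_l:W_l\to\mathbb K_l$ has $\mathbb K_l$-linear differential and each $g_n$ is real-valued and real-differentiable. Define the **weights** $c_{nl}(w)\in\mathbb K_l$ by
$$dg_n[z]=\sum_l\operatorname{Re}(c_{nl}z_l),$$
where the differential is taken at $(f_l(\tau_lw))_l$. Let $C_n(w)$ be the real-linear operator on $V$ that multiplies $W_l$ by $c_{nl}(w)$.

**Definition 4.** *A game is **weakly-typed** if it has such a factorization with*
$$\langle C_m^\top v,\,C_n^\top v\rangle\ge0\quad\text{for all }m,n\text{ and }v\in V_m\tag{2}$$
*at every point of $\mathcal H$. The weights are **constant** if every $g_n$ is affine.*

With constant weights, (2) is a finite list of matrix inequalities that do not involve the nonlinear factors.

**Definition 5.** *A block game is **regular of degree $k$** if each loss $\ell_m$ is a polynomial of degree $k$ such that:*

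*R1. its homogeneous part of degree $k$ has no critical point in $\mathbb C^D\setminus\{0\}$;*

*R2. the variety $X_m=\{w\in\mathbb C^D:\nabla_m\ell_m(w)=0\}$ is nonempty, and each of its irreducible components contains a simple zero of $\nabla_m\ell_m$ in the interior of $\mathcal H$.*

Both warmups are regular. In suitable complex linear coordinates, their leading forms are weighted sums of fourth powers and each $X_m$ is a graph $\{t_1=s_1^3,\ t_2=s_2^3\}$. Section 4 shows that generic games with an interior equilibrium are also regular.

**Lemma 4.** *In a safe regular game there are constant real matrices $Q_{mn}$ with $\nabla_m\ell_n=Q_{mn}\nabla_m\ell_m$.*

*Proof.* Let $u_1,\dots,u_r$ be the components of $\nabla_m\ell_m$, and let $I\subset\mathbb C[w]$ be the ideal they generate. Let $p$ be a component of $\nabla_m\ell_n$. By R2 and lemmas 2 and 3, $p$ vanishes on $X_m$, and every component of $X_m$ has codimension $r$.

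An ideal of codimension $r$ with $r$ generators in a polynomial ring has no embedded primes (Eisenbud, 1995, corollary 18.14). Moreover, $\mathbb C[w]/I$ is smooth at a point of each component. Hence $I$ is radical, and $p\in I$ by the Nullstellensatz.

Write $p=\sum_ih_iu_i$ with $e=\max_i\deg h_i$ minimal. By R1, the leading forms of the $D$ partial derivatives of $\ell_m$ are a homogeneous system of parameters, and hence a regular sequence in any order. In particular the leading forms $\bar u_1,\dots,\bar u_r$ are a regular sequence of degree $k-1$.

Suppose $e\ge1$, and let $\bar h_i$ be the degree-$e$ part of $h_i$. Since $\deg p\le k-1$, we have $\sum_i\bar h_i\bar u_i=0$. Exactness of the Koszul complex gives $\bar h_i=\sum_ja_{ij}\bar u_j$, where $a_{ij}=-a_{ji}$ are forms of degree $e-k+1$ (zero if this is negative). Replacing $h_i$ by $h_i-\sum_ja_{ij}u_j$ preserves $p$ and lowers $e$, a contradiction.

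The $h_i$ are therefore constants, and we may replace them by their real parts. □

**Theorem 1.**

*(a) Strongly-typed games are weakly-typed, and weakly-typed games are safe.*

*(b) A regular game of degree $k\ge3$ is safe if and only if it is weakly-typed. In that case the weights can be chosen constant:*
$$\ell_n(w)=b_n+\sum_l\operatorname{Re}\big(c_{nl}\,f_l(\tau_lw)\big),$$
*where $b_n\in\mathbb R$, $c_{nl}\in\mathbb K_l$, and $f_l$ is a polynomial over $\mathbb K_l$.*

*Proof of (a).* In a strongly-typed game the left side of (2) equals $\sum_lc_{ml}c_{nl}\|\tau_lv\|^2\ge0$.

In a weakly-typed game put $\Psi(w)=\sum_l\operatorname{Re}f_l(\tau_lw)$. Since $df_l$ is $\mathbb K_l$-linear,
$$d\ell_n[h]=\sum_l\operatorname{Re}\big(c_{nl}\,df_l[\tau_lh]\big)=\sum_l\operatorname{Re}df_l[c_{nl}\tau_lh]=d\Psi[C_nh].\tag{3}$$
As $C_n$ commutes with $\pi_m$, we obtain $\nabla_m\ell_n=C_n^\top\nabla_m\Psi$. Safety is (2) with $v=\nabla_m\Psi$.

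*Proof of (b).* By (a), it suffices to construct the factorization for a safe game.

*Step 1: the gradients are linearly related.* By R1, the partial derivatives of $\ell_1$ are linearly independent. The matrices $Q_{m1}$ of lemma 4 are therefore invertible, and $\nabla_m\ell_n=Q_{mn}Q_{m1}^{-1}\nabla_m\ell_1$. Collecting the blocks gives constant block-diagonal matrices $C_n$ with
$$\nabla\ell_n=C_n^\top\nabla\ell_1.\tag{4}$$
Let $H_w$ be the Hessian form of $\ell_1$ at $w$. Since the Hessian of $\ell_n$ is symmetric, $C_n$ belongs to
$$\mathcal Z=\big\{C\text{ block-diagonal}:\ H_w[Ca,b]=H_w[a,Cb]\text{ for all }w,a,b\big\}.$$

*Step 2: $\mathcal Z$ is a product of fields.* Let $T$ be the $k$-th derivative of $\ell_1$, a constant symmetric $k$-linear form. By R1,
$$T[v,\dots,v,\cdot\,]=0\quad\Longrightarrow\quad v=0.\tag{5}$$
Differentiating the identity that defines $\mathcal Z$ shows that any $C\in\mathcal Z$ can be moved between any two arguments of $T$. Since $k\ge3$, for $C,C'\in\mathcal Z$ we have, suppressing further arguments,
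$$T[CC'a,b,c]=T[C'a,Cb,c]=T[a,Cb,C'c]=T[Ca,b,C'c]=T[C'Ca,b,c].$$
By (5), $CC'=C'C$. It follows that $H_w[CC'a,b]=H_w[a,C'Cb]=H_w[a,CC'b]$. Thus $\mathcal Z$ is a commutative algebra containing the identity.

If $C\in\mathcal Z$ has $C^2=0$ and $v=Ca$, then $T[v,v,\dots,\cdot\,]=T[C^2a,a,\dots,\cdot\,]=0$. So $v=0$ by (5), and $\mathcal Z$ has no nonzero nilpotents. A finite-dimensional commutative real algebra with this property is a product $\prod_l\mathbb K_l$ of copies of $\mathbb R$ and $\mathbb C$.

Let $\tau_l$ be the unit of $\mathbb K_l$, and put $W_l=\tau_lV$. Elements of $\mathcal Z$ commute with every $\pi_m$, so this is a weak type. Each $C_n$ acts on $W_l$ as a scalar $c_{nl}\in\mathbb K_l$.

*Step 3: the losses factorize.* For $j\ne l$ we have $H_w[\tau_la,\tau_jb]=H_w[a,\tau_l\tau_jb]=0$. Hence $\ell_1(w)=\sum_l\phi_l(\tau_lw)$ for real polynomials $\phi_l$ on $W_l$.

If $\mathbb K_l=\mathbb R$, set $f_l=\phi_l$. If $\mathbb K_l=\mathbb C$, then $H_w[ia,ia]=-H_w[a,a]$ for $a\in W_l$, so $\phi_l$ is harmonic on every complex line. It therefore has no monomial that mixes holomorphic and antiholomorphic coordinates. Thus $\phi_l=\operatorname{Re}f_l$ for a complex polynomial $f_l$.

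By (4) and the computation (3), the functions $\ell_n$ and $\sum_l\operatorname{Re}(c_{nl}f_l\circ\tau_l)$ have the same differential. They differ by a constant.

*Step 4: positivity.* Near a simple zero, $\nabla_m\ell_m$ takes all values in a neighbourhood of $0\in V_m$. So does $\nabla_m\ell_1=Q_{m1}\nabla_m\ell_m$. By R2 these values are attained in $\mathcal H$. Safety and (4) then give (2) for all small $v\in V_m$, and hence for all $v\in V_m$. □

### 3.4. Comparison with strongly-typed games

The warmups show that theorem 1(a) strictly extends Balduzzi's theorem, even among regular games. The gain can be measured exactly.

Fix a weak type with every $\mathbb K_l=\mathbb R$, and a player $m$. For a set $S$ of factors let $U_S=\sum_{l\in S}\tau_l^\top V_m$. Let $\theta$ be the smallest angle between nonzero vectors of $U_S$ and $U_{S^c}$, over all $S$. Put $\theta=\pi/2$ if there is no such pair.

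**Proposition 1.** *Let $n\ne m$ and $\kappa\ge1$. Inequality (2) for the pair $(m,n)$ holds for all weights with $c_{nl}=r_lc_{ml}$, $r_l>0$ and $\max_l r_l/\min_l r_l\le\kappa$ if and only if*
$$\kappa\le\frac{1+\sin\theta}{1-\sin\theta}.$$

*Proof.* Rescale so that $r\in[1,\kappa]^L$, and absorb $C_m^\top$ into $v$. The requirement becomes $\langle v,\sum_lr_l\tau_l^\top v\rangle\ge0$ for all $v\in V_m$. This is linear in $r$, so it suffices to take $r=\kappa$ on a set $S$ and $r=1$ elsewhere.

Write $v=a+b$ with $a\in U_S$ and $b\in U_{S^c}$. The requirement is now
$$\kappa\|a\|^2+(1+\kappa)\langle a,b\rangle+\|b\|^2\ge0.$$
It holds for all $S,a,b$ iff $(1+\kappa)\cos\theta\le2\sqrt\kappa$, that is, iff $\sin\theta\ge(\kappa-1)/(\kappa+1)$. □

Strong-typing is the endpoint $\theta=\pi/2$, where every ratio is allowed. At $\theta=\pi/3$, ratios up to $13.9$ remain safe. The same constant appears in the Kantorovich inequality.

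The conclusion of theorem 1(b) about constant weights requires both $k\ge3$ and R2. To see this, note that if the weights are constant and $\nabla\ell_1$ maps onto $V$, then (3) gives $\nabla\ell_n=M_n\nabla\ell_1$ for commuting constant matrices $M_n$.

*Example 1 (degree two).* Take three players with $V_m=\mathbb R^2$ and $\ell_n=\frac12\sum_mw_m^\top S_nw_m$. Let $S_1=I$, and let $S_2,S_3$ be noncommuting symmetric matrices close to $I$. The game is safe and regular, but the $M_n$ do not commute.

*Example 2 (failure of R2).* The losses $\ell_n=\sum_i(w_i^4+nw_i^2)$ form a safe game and satisfy R1, but no constant $M_2$ exists.

## 4. Generic Polynomial Games

For generic losses the weak type has a single real factor, so Balduzzi's condition is itself necessary.

**Corollary 1.** *Fix a block structure with $N\ge2$ and a degree $k\ge3$. There is a generic set $\mathcal G$ of polynomials of degree $k$ with the following property. Suppose every loss lies in $\mathcal G$, and either*

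*(i) the game has a Nash equilibrium in the interior of $\mathcal H$, or*

*(ii) $k$ is even and $\mathcal H=V$.*

*Then the game is regular. It is safe iff it is strongly-typed, iff $\ell_n=c_n\ell_1+b_n$ with $c_n>0$ for all $n$.*

*Proof.* R1 is generic, since it says that a discriminant is nonzero.

For R2, homogenize $\ell_m$ to a form $\tilde\ell$ in $(w_0,w)$. At each nonzero point of $\mathbb C^{D+1}$, evaluation of $\nabla_m\tilde\ell$ is a surjective linear function of $\tilde\ell$. By generic smoothness, for generic $\ell_m$ the Jacobian of $\nabla_m\tilde\ell$ has rank $D_m$ at each nonzero zero.

The projective zero set $\bar X_m$ is then a smooth complete intersection of dimension $D-D_m\ge1$. Complete intersections of positive dimension are connected (Hartshorne, 1977, exercise III.5.5), so $\bar X_m$ is irreducible. By Euler's identity the affine Jacobian also has full rank along $X_m$. So R2 holds once $\nabla_m\ell_m$ has a real zero in the interior of $\mathcal H$.

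In case (i), the equilibrium is such a zero. In case (ii), $\nabla_m\tilde\ell$ is an odd map from the $D$-sphere to $\mathbb R^{D_m}$, so it has a zero by the Borsuk–Ulam theorem. By lemma 3, applied in a chart, real points are Zariski dense in $\bar X_m$. By R1, $\bar X_m\cap\{w_0=0\}$ has smaller dimension than $\bar X_m$. Hence some real point lies in $X_m$.

Finally, $\mathcal Z$ is the solution space of a linear system that depends linearly on $\ell_1$. So $\mathcal Z=\mathbb RI$ generically, provided this holds for one polynomial of degree at most $k$. The polynomial $\frac16\sum_iw_i^3+\frac12(\sum_iw_i)^2$ has Hessian $\operatorname{diag}(w)+\mathbf 1\mathbf 1^\top$. The first term forces $C\in\mathcal Z$ to be diagonal, and the second forces it to be scalar.

In a safe game, (4) now gives $\ell_n=c_n\ell_1+b_n$. Here $c_n\ge0$ by safety, and $c_n\ne0$ because $\ell_n$ has degree $k$. Such a game is strongly-typed with $L=1$, and strongly-typed games are safe. □

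## 5. Multi-Player Games and Division Algebras

Now let $N\ge3$ and $\mathcal H=V$, and let each $\ell_n(w_1,\dots,w_N)$ be linear in every block. By homogeneity, safety on $V$ is the same as safety on a product of unit spheres. These losses violate R1, so lemma 4 needs a substitute.

Call $\ell$ **pinned in mode $m$** if every multilinear form in $(w_j)_{j\ne m}$ that vanishes at all simple zeros of $\nabla_m\ell$ is a linear combination of the components of $\nabla_m\ell$. The property is invariant under changes of basis within the blocks.

**Lemma 5.** *In a safe multilinear game, suppose $\ell_1$ is pinned in mode 1, $\ell_2$ is pinned in mode 2, and the components of $\nabla_2\ell_1$ are linearly independent. Then for each $n$ there are matrices $P,Q$ with*
$$\ell_n(w)=\ell_1(Pw_1,w_2,\dots)=\ell_1(w_1,Qw_2,\dots).\tag{6}$$

*Proof.* Lemma 2 and pinning give $\ell_n=\ell_1(P_nw_1,w_2,\dots)$ and $\ell_n=\ell_2(w_1,Q_nw_2,\dots)$. The independence assumption makes $Q_1$ invertible. Take $P=P_n$ and $Q=Q_1^{-1}Q_n$. □

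### 5.1. Safety forces a simultaneous tensor-SVD

Let $D_1=\dots=D_N=d$. Call a loss **diagonalizable** if it equals $\sum_{l=1}^d\prod_{j=1}^N\langle u_l^j,w_j\rangle$, where $u_1^j,\dots,u_d^j$ is a basis of $V_j$ for each $j$. If the bases are orthogonal, this is a full-rank tensor-SVD.

Balduzzi (2017, corollary 3) showed that a simultaneous tensor-SVD with matching signs implies safety. In the full-rank case we can drop orthogonality and deduce simultaneity.

**Theorem 2.** *Suppose $\ell_1$ and $\ell_2$ are each diagonalizable, in possibly unrelated bases. Let $u_l^j$ be the bases of $\ell_1$. The game is safe iff*
$$\ell_n=\sum_lc_{nl}\prod_j\langle u_l^j,w_j\rangle\quad\text{for all }n,$$
*with constants satisfying $\sum_{l,l'}c_{ml}c_{nl'}\langle u_l^m,u_{l'}^m\rangle t_lt_{l'}\ge0$ for all $m,n$ and $t\in\mathbb R^d$. If the bases of $\ell_1$ are orthogonal, then the game is safe iff it is strongly-typed.*

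*Proof.* We first show that a diagonalizable loss is pinned, say in mode 1. Choose coordinates in which it equals $\sum_l\prod_jw_{jl}$. The components of its gradient are $\prod_{j\ge2}w_{jl}$. A point is a simple zero if, for every $l$, exactly one of $w_{2l},\dots,w_{Nl}$ vanishes.

Every tuple of basis vectors $(e_{i_2},\dots,e_{i_N})$ whose indices are not all equal is a limit of such points. A form that vanishes at the simple zeros therefore has only diagonal coefficients, as required.

Suppose the game is safe, and work in the coordinates of $\ell_1$. Setting $w_3=\dots=w_N=e_l$ in (6) gives $(Pw_1)_l\,w_{2l}=w_{1l}\,(Qw_2)_l$. So $P$ is diagonal and $\ell_n$ has the stated form.

For losses of that form, $\nabla_m\ell_n=\sum_lc_{nl}t_lu_l^m$, where $t_l=\prod_{j\ne m}\langle u_l^j,w_j\rangle$. The vector $t$ ranges over $\mathbb R^d$, so safety is exactly the stated inequality.

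If the bases are orthogonal, the case $m=1$ gives $c_{nl}\ge0$, since $c_{1l}=1$. Definition 2 then holds with $W_l=\operatorname{span}(u_l^1,\dots,u_l^N)$. □

### 5.2. When is strong-typing generically necessary?

Write $d=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, and let $\rho(d)=8a+2^b$ be the Hurwitz–Radon number. We use **Adams' theorem**: $\rho(d)$ is the largest dimension of a linear space of real $d\times d$ matrices whose nonzero members are all invertible (Adams, 1962; Adams et al., 1965). Note that $\rho(d)\le d$, with equality only for $d\in\{1,2,4,8\}$.

Order the players so that $2\le D_1\le\dots\le D_N$. Call the format **exceptional** if $D_2=\dots=D_N=d$ and either

- $N=3$ and $D_1\le\max\{2,\rho(d)\}$, or
- $N\ge4$ and $d\in\{2,4,8\}$.

**Theorem 3.**

*(a) In a non-exceptional format there is a generic set $\mathcal G$ of tensors with the following property. A game with $\ell_1,\ell_2\in\mathcal G$ is safe iff it is strongly-typed, iff $\ell_n=c_n\ell_1$ with $c_n\ge0$ for all $n$.*

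*(b) In an exceptional format, for every dense open set $\mathcal G$ of tensors, there is a safe game with all losses in $\mathcal G$ that is not strongly-typed.*

*(c) The safe games have nonempty interior in the space of all multilinear games iff $D_1=\dots=D_N\in\{2,4,8\}$.*

*Proof.* See sections A1–A3. □

For example, strong-typing is generically necessary in formats $(3,3,3)$ and $(10,16,16)$, but not in $(3,4,4)$ or $(9,16,16)$.

## 6. Certifying Safety

The converses above assume nondegeneracy. Degenerate games can encode hard problems; compare the hardness of best-response equivalence (Tewolde & Conitzer, 2024).

**Theorem 4.** *Deciding whether a three-player multilinear game with rational coefficients is safe is coNP-hard.*

*Proof.* Let $S(x,y,z)$ be a trilinear form, let $\|S\|$ be its maximum over unit vectors, and let $\lambda\ge0$. The players control $(x,X)$, $(y,Y)$ and $(z,Z)$, where $X,Y,Z$ are matrices. Set
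$$T=y^\top Xz+x^\top Yz+x^\top Zy,\qquad\ell_1=\lambda T+S,\qquad\ell_2=\ell_3=\lambda T-S .$$
The game is safe iff $\lambda\|\nabla_mT\|\ge\|\nabla_mS\|$ everywhere, for $m=1,2,3$. We have
$$\|\nabla_1T\|^2=\|Yz+Zy\|^2+\|y\|^2\|z\|^2,\qquad\|\nabla_1S\|=\|S(\cdot,y,z)\|.$$
The worst case is $Y=Z=0$, and the other players are analogous. So the game is safe iff $\|S\|\le\lambda$.

The rest is the known reduction from cliques to tensor norms (Nesterov, 2003; Hillar & Lim, 2013). Given a graph with edge set $E\neq\emptyset$ and clique number $\omega$, let $S=\sum_{\{i,j\}\in E}z_{ij}(x_iy_j+x_jy_i)$. For fixed $z$ this is a symmetric bilinear form, so its maximum is attained with $y=\pm x$. By the Motzkin–Straus (1965) identity,
$$\|S\|^2=4\max_{\|x\|=1}\sum_{\{i,j\}\in E}x_i^2x_j^2=2\left(1-\tfrac1\omega\right).$$
Given $c\ge2$, compute in polynomial time a rational $\lambda>0$ with $2(1-\frac1c)\le\lambda^2<2(1-\frac1{c+1})$. The game is safe iff $\omega\le c$. □

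Unless NP = coNP, every sound type system with polynomial-size certificates that can be checked in polynomial time must therefore miss some safe trilinear games.

## 7. Conclusion

Types were introduced as a way to guarantee safety. For regular polynomial games of degree at least three they are also a consequence of it, once oblique and complex factors are admitted. The type can be read off from a single loss, through the algebra $\mathcal Z$.

**Beyond commutative types.** The quaternionic and octonionic games behind theorem 3(c) are safe for a different reason: their gradients have no nontrivial real zeros, so lemma 2 imposes no equations. Finding a useful notion of type for such games, and for games on simplices, remains open.

# APPENDIX

Call a zero of $\nabla_m\ell$ *nontrivial* if $w_j\ne0$ for all $j\ne m$.

## A1. Proof of Theorem 3(a)

Fix $m\in\{1,2\}$ and put $s=\sum_{j\ne m}(D_j-1)$.

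**Real zeros exist.** We claim that $s>D_m$, and that $\nabla_m\ell$ has a nontrivial real zero for every $\ell$.

If $D_m<D_N$, fix nonzero values for all arguments except $w_N$. The resulting linear map $V_N\to V_m$ has a kernel. Also $s\ge D_N>D_m$.

If $D_m=D_N=d$, then $D_2=\dots=D_N=d$. Since the format is not exceptional, some $j\notin\{m,N\}$ has $D_j>\max\{2,\rho(d)\}$: take $j=3-m$ if $N=3$, and $j=3$ if $N\ge4$. Fix nonzero values for all arguments except $w_j$ and $w_N$. We obtain a $d\times d$ matrix that acts on $w_N$ and depends linearly on $w_j$. By Adams' theorem it is singular for some $w_j\ne0$. Also $s\ge(d-1)+2>D_m$.

**Generic tensors are pinned.** The Segre variety $\Sigma=\prod_{j\ne m}\mathbb P^{D_j-1}_{\mathbb C}$ is smooth and irreducible of dimension $s$, and it spans its ambient projective space. Multilinear forms in $(w_j)_{j\ne m}$ are the linear forms on that space. For generic $\ell$, the components of $\nabla_m\ell$ cut out a general linear subspace $\Lambda$ of codimension $D_m<s$.

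Consider a smooth irreducible variety of dimension at least two that spans its ambient space. A general hyperplane meets it transversally in an irreducible variety that spans the hyperplane (Bertini's theorem, and Harris, 1992, proposition 18.10). Applying this $D_m$ times shows that $\Sigma\cap\Lambda$ is a transverse intersection, is irreducible, and spans $\Lambda$.

By transversality, the real zero found above is simple. By lemma 3, applied in an affine chart, simple zeros are Zariski dense in $\Sigma\cap\Lambda$. A linear form that vanishes on them vanishes on $\Lambda$, so it is a combination of the components of $\nabla_m\ell$. Thus $\ell$ is pinned in mode $m$.

The components of $\nabla_2\ell$ are generically independent, because $D_2\le D_N$. So lemma 5 applies to every safe game in which $\ell_1$ and $\ell_2$ are generic.

**Equation (6) has only scalar solutions.** Let $A_1,\dots,A_q$ be the $D_1\times D_2$ slices of $\ell_1$, where $q=D_3\cdots D_N$. Since $(2,2,2)$ is exceptional, $q\ge\max\{3,D_2\}$. With $R=P^\top$, equation (6) says
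$$RA_j=A_jQ\quad\text{for all }j.$$
The solution space always contains $(I,I)$. It is one-dimensional generically if it is one-dimensional for one tensor. We exhibit such a tensor, setting unused slices to zero.

If $D_1=D_2$, take the identity, a diagonal matrix with distinct entries, and the all-ones matrix. These force, in turn, that $R=Q$, that $R$ is diagonal, and that $R$ is scalar.

If $D_1<D_2$, take $A_j=[\,0\ \ I\ \ 0\,]$ with $j-1$ leading zero columns, for $1\le j\le D_2-D_1+1$. Comparing row $a$ of $Q$ in the equations for $j=1,2$ gives
$$(R_{a\bullet},0)=(0,R_{a-1,\bullet})\quad\text{for }2\le a\le D_1.$$
So $R$ is constant along diagonals, and its first and last columns vanish off the main diagonal. Hence $R=cI$. Every row of $Q$ occurs in some $A_jQ$, so $Q=cI$.

A safe game therefore has $\ell_n=c_n\ell_1$, and $c_n\ge0$ because player 1 does no harm. Such a game is strongly-typed with $L=1$, and strongly-typed games are safe. □

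## A2. Proof of Theorem 3(b)

Write $\Phi_B(w)=\Phi(Bw_1,w_2,\dots)$. We will find a nonempty open set $\mathcal U$ of tensors such that each $\Phi\in\mathcal U$ admits a nonsymmetric $B$ and a constant $K$ with
$$\|\nabla_m\Phi_B\|\le K\|\nabla_m\Phi\|\quad\text{on }V,\text{ for all }m.\tag{7}$$

Given such a set, choose $\Phi\in\mathcal U\cap\mathcal G$ with a $D_1\times D_2$ slice of rank $D_1$, so that $\nabla_1\Phi$ maps onto $V_1$. Set $\ell_1=\Phi$ and $\ell_n=\Phi+\varepsilon\Phi_B$ for $n\ge2$. For small $\varepsilon>0$, all losses lie in $\mathcal G$ and the game is safe by (7). Since $\nabla_1\ell_2=(I+\varepsilon B^\top)\nabla_1\ell_1$, lemma 1 shows that it is not strongly-typed.

Inequality (7) is automatic for $m=1$. For $m\ge2$ there are two cases.

**Case 1: $N\ge4$, or $N=3$ and $D_1\le\rho(d)$.** Let $\mathcal U$ consist of the tensors for which no $\nabla_m\Phi$ with $m\ge2$ has a nontrivial real zero. By compactness of the product of unit spheres and homogeneity, $\mathcal U$ is open and (7) holds for any $B$. It remains to show that $\mathcal U$ is nonempty.

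For $N=3$, take $\Phi=w_2^\top A(w_1)w_3$, where $A$ is linear and $A(w_1)$ is invertible for $w_1\ne0$.

For $N\ge4$, identify $\mathbb R^d$ with the complex numbers, quaternions or octonions, and $V_1$ with a subspace. Take
$$\Phi=\operatorname{Re}\big((\cdots(w_1w_2)\cdots)w_N\big).\tag{8}$$
When the other arguments are nonzero, the product is an invertible linear function of $w_m\in\mathbb R^d$. Hence $\nabla_m\Phi\ne0$.

**Case 2: format $(2,d,d)$ with $d$ odd.** Write $\Phi=y^\top(x_1X+x_2Y)z$. Let $\mathcal U$ consist of the tensors for which $X$ is invertible, $X^{-1}Y$ has exactly one real eigenvalue $\lambda$ counted with multiplicity, and $\lambda\ne0$. This set is open and nonempty.

Put $t=x_1+\lambda x_2$ and $Bx=(t,0)$. Then $B$ is nonsymmetric and $\Phi_B=t\,y^\top Xz$.

Write $X^{-1}Y=G(\lambda\oplus F)G^{-1}$, where $F$ has no real eigenvalue. Then
$$x_1X+x_2Y=XG\,\big(t\oplus(x_1I+x_2F)\big)\,G^{-1}.$$
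The matrix $x_1I+x_2F$ is invertible for $x\ne0$, so its least singular value is at least a positive constant times $\|x\|$. The least singular value of $x_1X+x_2Y$ is therefore at least a positive constant times $|t|$. This gives (7) for $m=2,3$. □

## A3. Proof of Theorem 3(c)

Suppose $\nabla_m\ell_m$ has a nontrivial real zero $w$, and pick $n\ne m$. The evaluation $\ell\mapsto\nabla_m\ell(w)$ is linear and onto $V_m$. Arbitrarily small perturbations of $\ell_n$ and $\ell_m$ therefore achieve $\nabla_m\ell_n(w)=b\ne0$ and $\nabla_m\ell_m(w)=-\varepsilon b$ with $\varepsilon>0$. This violates safety.

So at an interior point of the set of safe games, no $\nabla_m\ell_m$ has a nontrivial real zero. Varying one argument shows that $D_j\le D_m$ for all $j,m$, so all the dimensions equal some $d\ge2$. Varying two arguments and applying Adams' theorem gives $d\le\rho(d)$. Hence $d\in\{2,4,8\}$.

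Conversely, let every $D_m=d\in\{2,4,8\}$ and take $\Phi$ from (8). Each $\|\nabla_m\Phi\|^2$ has a positive minimum on the product of unit spheres. Every game whose losses are all sufficiently close to $\Phi$ is therefore safe on that product, and by homogeneity on $V$. □
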